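# EXACT BREADTH-FIRST SEARCH WITH CONTINUOUS THOUGHTS OF WIDTH $\tilde O(\sqrt N)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous chain-of-thought lets a two-block Transformer search a directed graph on $N$ nodes, but the known constructions with $O(N)$ thoughts have width $\Omega(N)$. We show that the key–value (KV) cache removes the need for linear width. For every sufficiently large $N$, we construct a two-block softmax Transformer of width $\tilde O(\sqrt N)$ that enumerates the exact breadth-first frontiers and answers a two-candidate reachability query within $N-1$ thoughts. It is correct on every directed graph given as a list of distinct edges, uses at most three heads per block, and needs $O(\log N)$ bits of precision. More generally, for $0\le\varepsilon\le 1/8$, width $\tilde O(N^{1/2+2\varepsilon})$ suffices with $\tilde O(N^{1-\varepsilon})$ thoughts. Width and thought count can also both be $\tilde O(N^{6/7})$. A frontier may occupy several thoughts, which is unavoidable at these widths and this precision. The results concern expressivity: the weights are constructed for each $N$ and are not learned.

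## 1 INTRODUCTION

In Coconut, the last hidden state of a language model becomes its next input (Hao et al., 2025). Directed reachability is a standard test of what this feedback can compute. Zhu et al. (2025) solve it with two layers by keeping all reached nodes in superposition, using as many thoughts as the diameter of the graph. Anonymous (2026) gives a frontier–history construction, in which a thought holds only the newest frontier and the KV cache holds the older ones. Theorem 1 of that paper obtains exact frontiers and the correct answer from two blocks and $N-1$ feedback steps.

Moving the history into the cache has not yet made the model narrower. The frontier–history construction gives each node its own coordinate and rebuilds the whole visited set in one residual vector at every step, so its width is $\Theta(N)$. The two-layer depth-first search of Ma & Sojoudi (2026) also has linear width, which they note is within a logarithmic factor of the space needed to represent a visited set. Capacity analyses show that one superposed vector of width $d$ holds only about $d/\log N$ nodes (Gu et al., 2026; Dinh & Pham, 2026). Narrow Transformers can run ordinary breadth-first search (BFS) by simulating a random-access machine (Li et al., 2026), but reading a dense graph then takes $\Omega(N^2)$ steps.

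This leaves a quantitative question: *can cached history make a reasoner polynomially narrower than its visited set, on every graph and without additional thoughts?* We show that it can. The architecture and prompt format are those of Anonymous (2026).

| Construction | Width | Reasoning steps |
|---|---|---|
| Zhu et al. (2025) | $\Theta(N)$ | diameter, up to $N-1$ |
| Anonymous (2026) | $\Theta(N)$ | $N-1$ |
| Ma & Sojoudi (2026), discrete tokens | $\Theta(N)$ | $O(N)$ |
| Corollary 2(a), large $N$ | $\tilde O(\sqrt N)$ | $N-1$ |
| Corollary 2(c) | $\tilde O(N^{6/7})$ | $\tilde O(N^{6/7})$ |

Table 1: Two-layer constructions for search in arbitrary directed graphs.

We make three contributions:

- We prove a tradeoff between width and thoughts for exact BFS (Theorem 1). To our knowledge, it gives the first construction with polynomially sublinear width and $O(N)$ steps on all directed graphs.
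- We show how one attention head can both read many cached pages in superposition and count the edges between two chosen node sets exactly (Lemma 4).
- We give a deterministic search that uses these operations and copies only $O(N^{3/2})$ edges out of the prompt, even when the graph has $N^2$ edges (Lemma 5).

## 2 Motivating Observations

**Observation 1: A narrow vector cannot hold a frontier.** Join the root to one candidate and to an arbitrary subset of the $N-3$ nodes other than the root and the candidates. This gives $2^{N-3}$ different first frontiers. If a vector with $d$ coordinates of $b$ bits determines the frontier, or the visited set, then $db\ge N-3$. At logarithmic precision, a construction that keeps either set in one vector therefore has width $\Omega(N/\log N)$. A narrower model must spread both sets over several positions.

**Observation 2: Attention inspects more edges than a thought can store.** A query of dimension $\tilde O(k)$ can name $k$ sources and $k$ targets, and so select up to $k^2$ edges. About $(N/k)^2$ such queries cover the graph, which suggests $k=\sqrt N$ for a budget of $N$ thoughts. However, BFS may have $\Theta(N)$ small frontiers. Testing each against all unvisited nodes costs $N^2/k$ queries in total, as does copying a dense edge list $k$ edges at a time. The difficult case is a node with many out-neighbors, almost all of them already visited.

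**Observation 3: Only nodes with few unvisited neighbors need stored edges.** If a frontier node has more than $\sqrt N$ unvisited out-neighbors, a full test of the frontier discovers that many nodes. This happens at most $\sqrt N$ times. The remaining edges of every other node are few enough to copy into the cache in advance. Counting queries identify these nodes without reading their edges, and the counts need updating only once per $\sqrt N$ discoveries.

## 3 Paged-History Model of Continuous Reasoning

### 3.1 Task and Recurrent Interface

**Graph task and frontiers.** Let $G=(V,\mathcal E)$ be a directed graph with $V=[N]$, and let $\mathcal N(u)$ be the set of out-neighbors of $u$. For a root $r$, put $F_c=\{v:\mathrm{dist}(r,v)=c\}$ and $R_c=F_0\cup\dots\cup F_c$. A *legal prompt* has the form

$$\langle s\rangle,u_1,v_1,\langle e\rangle,\dots,u_M,v_M,\langle e\rangle,\langle Q\rangle,c_1,c_2,\langle R\rangle,r .$$

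It lists each edge $(u_i,v_i)$ once, in any order. Exactly one of the two candidates $c_1,c_2$, denoted $c_\star$, is reachable from $r$.

**Two-block Transformer.** The input $h_i^{(0)}\in\mathbb R^d$ is a content vector plus a positional vector $(\cos i\omega,\sin i\omega)$ in two reserved coordinates. For $\ell=1,2$,

$$\bar h_i^{(\ell)}=h_i^{(\ell-1)}+\mathrm{MHA}_\ell\big(h_{\le i}^{(\ell-1)}\big),\qquad h_i^{(\ell)}=\mathrm{Norm}_2\big(\bar h_i^{(\ell)}+\mathrm{FFN}_\ell(\bar h_i^{(\ell)})\big).$$

Each block has at most three causal softmax heads and an FFN with one ReLU hidden layer, and $\mathrm{Norm}_2$ is Euclidean normalization. The output at the root is the first thought $z_1$. Each thought is the content of the next position, whose output is the following thought. After $n$ thoughts the token $\langle A\rangle$ is appended, and a linear map of its output gives the logits.

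Throughout, $\tilde O$ hides a factor $C\log^C N$ for an absolute constant $C$. A *word* has $O(\log N)$ bits.

### 3.2 Exact Frontiers and Answer Readout at Sublinear Width

**Theorem 1.** *Let $N\ge2$, and let $k,\rho$ be positive integers with $\rho^3\le k\le N$. There are an integer*

$$T=\tilde O\Big(\frac N\rho+\frac{N^{3/2}}{k}+\frac{N^2}{k^2}\Big)$$

*and a Transformer as in Section 3.1, with width and FFN hidden width $\tilde O(k\rho+\rho^6)$ and parameters depending only on $N,k,\rho$, such that every legal prompt, run for $n$ thoughts with $T\le n\le\max\{T,N\}$, satisfies:*

i. ***Exact frontiers.*** *Under a fixed decoding of coordinate signs, each thought displays a list of at most $k$ pairs. Read in order, the lists contain every pair $(v,c)$ with $v\in F_c$ exactly once, in nondecreasing order of $c$, and no other pair.*

ii. ***Answer readout.*** *At $\langle A\rangle$, the logit of $c_\star$ exceeds every other logit by at least one.*

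iii. ***Finite precision.*** *All weights have magnitude $N^{O(1)}$. The displayed pairs and the selected answer are unchanged when weights and intermediate values are rounded to $O(\log N)$ bits.*

**Corollary 2.** *The conclusions of Theorem 1 hold with:*

*(a) width $\tilde O(\sqrt N)$ and $N-1$ thoughts, for all sufficiently large $N$;*

*(b) width $\tilde O(N^{1/2+2\varepsilon})$ and $\tilde O(N^{1-\varepsilon})$ thoughts, for $0\le\varepsilon\le1/8$;*

*(c) width $\tilde O(N^{6/7})$ and $\tilde O(N^{6/7})$ thoughts.*

*Proof.* Take $k=\lceil\rho\sqrt N\rceil$. The width is $\tilde O(\rho^2\sqrt N+\rho^6)$, and $T\le 3CN\log^C N/\rho$ for an absolute constant $C$. For (a), take $\rho=\lceil 6C\log^CN\rceil$, so that $T\le N/2$. For (b) and (c), take $\rho=\lfloor N^\varepsilon\rfloor$ and $\rho=\lfloor N^{1/7}\rfloor$. In each case $\rho^3\le k\le N$. ∎

The construction has three parts. The two blocks run a Boolean controller, the controller organizes the cache as memory, and a search algorithm uses that memory.

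**Blocks 1 and 2: A controller with one lookup per cycle.** A *controller* has a bit register $x$ and a Boolean circuit $g$ of fan-in two. Its *size* counts register bits and gates, and its *depth* is that of $g$. The initial register $x_0$ holds $r,c_1,c_2$ in binary and is otherwise zero. Three fields of the register encode integer vectors with word-sized coordinates in two's complement: a query $q(x)$, a key $\kappa(x)$ and a value $\nu(x)$.

Each possible edge also has a key $\kappa(u,v)$ and a value $\nu(u,v)$. Every coordinate of these has the form $\alpha(u)\beta(v)$ for fixed functions $\alpha,\beta:V\to\{0,1\}$.

At cycle $t$, the available *records* are the null record $(0,0)$, the key–value pairs of the edges of $G$, and the pairs $(\kappa(x_{t'}),\nu(x_{t'}))$ for $t'\le t$. The *lookup* adds the values of all records whose keys maximize the inner product with $q(x_t)$. Its *reply* $\xi_t$ has one bit per coordinate, which is one exactly when that coordinate of the sum is positive. The next register is $x_{t+1}=g(x_t,\xi_t)$.

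**Lemma 3.** *Fix a controller of size $S=N^{O(1)}$ and depth $\Delta$, and a bound $P=N^{O(1)}$ on the sequence length. Some Transformer as in Section 3.1, with width and FFN hidden width $O(S)$, behaves as follows on legal prompts. The signs of fixed coordinates of $z_i$ give $x_{\lfloor i/(\Delta+2)\rfloor}$ and $i \bmod (\Delta+2)$. After $n\ge1$ thoughts, the output at $\langle A\rangle$ holds $x_{\lfloor (n+1)/(\Delta+2)\rfloor}$, and a node named in a fixed field of that register can be read out with unit margin. The weights have magnitude $N^{O(1)}$, and $O(\log N)$ bits of precision suffice.*

**Cached history: Pages read in superposition.** The controller writes a page by placing it in a hashed slot of a value vector. A later query selects many pages with equal scores. Pages in different slots can then be recovered from the sum. The same selection applied to edge records gives exact counts.

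**Lemma 4.** *Let $k,\rho$ be powers of two with $\rho^3\le k\le N$. A controller of size $\tilde O(k\rho+\rho^6)$ and depth $\tilde O(1)$ can run any fixed program, lasting $N^{O(1)}$ cycles, that is built from word arithmetic, branching and the following operations.*

*(a) **Node table.** Reading any $k$ words, or writing any $\rho$ words, of an initially zero array with $N^{O(1)}$ addresses takes $\tilde O(1)$ cycles.*

*(b) **Parallel machine.** One step of a concurrent-read, exclusive-write parallel random-access machine (PRAM) with $\rho^3$ processors and its own such array takes $\tilde O(1)$ cycles.*

*(c) **Files.** A file is a write-once sequence of items of $O(1)$ words. Sorting $n$ items takes $\tilde O(1+n/k)$ cycles. So does scanning them with filtering, prefix sums and $O(1)$ node-table reads per item. Gathering $n'$ labeled file segments, with $n$ items in total, into a new file takes $\tilde O(1+n'/\rho+n/k)$ cycles. Moving $n$ items between a file and the PRAM takes $\tilde O(1+n/\rho^3)$ cycles.*

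*(d) **Graph queries.** For node sets $A,B$ given as files, $\mathrm{Count}(A,B)$ returns the number of edges of $\mathcal E\cap(A\times B)$ at each source and at each target, in $\tilde O((1+|A|/k)(1+|B|/k))$ cycles. $\mathrm{List}(A,B)$ returns those edges in $\tilde O(|\mathcal E\cap(A\times B)|/k)$ further cycles.*

**Search: Counting, loading and jumping.** The visited flags are kept in the node table, so they reside in the cache. Following Observation 3, the search loads the remaining edges of a node once few remain. Where the unvisited part of the graph is very thin, it skips many levels at once by using the nearby lists of Spencer (1997).

**Lemma 5.** *A fixed deterministic program using the operations of Lemma 4 outputs all pairs $(v,c)$ with $v\in F_c$, in nondecreasing order of $c$, and finds $c_\star$, within $\tilde O(N/\rho+N^{3/2}/k+N^2/k^2)$ cycles. It obtains $O(N^{3/2})$ edges from $\mathrm{List}$.*

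Appendices A, B and C prove Lemmas 3, 4 and 5.

*Proof of Theorem 1.* Round $k$ and $\rho$ down to powers of two. This preserves $\rho^3\le k$ and changes the bounds by constant factors. Run the program of Lemma 5 on the controller of Lemma 4. Give the register an output field with $k$ slots, each with a validity bit, and let each output pair appear there for exactly one cycle. At the end, the program clears this field, writes $c_\star$ in an answer field, and leaves the register fixed.

Let $T$ be $\Delta+2$ times the bound on the number of cycles. Apply Lemma 3 with $P=3N^2+7+\max\{T,N\}$. A thought displays the valid output slots when its index is divisible by $\Delta+2$, which its signs reveal, and otherwise displays nothing. This gives (i). The register is final after $T$ thoughts, which gives (ii). Part (iii) is the last assertion of Lemma 3. ∎

## 4 Other Related Work

**Transformers as algorithms.** Chain-of-thought can evaluate Boolean circuits (Li et al., 2024) and simulate word RAMs at polylogarithmic width (Li et al., 2026). Sanford et al. (2023) show that one head can average over a chosen sparse set with width nearly linear in the size of that set. Our selection code is a discrete variant of this idea whose queries are computable by a small circuit. The copy heads, threshold ramps and residual cancellation in Appendix A follow Anonymous (2026), who builds on Zhu et al. (2025). Dinh & Pham (2026) list recurrence with external memory among the settings left open by their single-vector limits.

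**Parallel search and data structures.** Spencer (1997) performs directed BFS in parallel time $\tilde O(N/\rho)$ with work $\tilde O(M+N\rho^2)$; see Karczmarz et al. (2025) for later tradeoffs. Appendix C.2 and the round count in Appendix C.3 adapt his method. Its work term $M$ is too large here, since $N$ thoughts of width $\tilde O(\sqrt N)$ carry only $\tilde O(N^{3/2})$ bits. The counting queries and the degree monitor of Appendix C.1 remove that term. We also use path copying (Driscoll et al., 1989), the logarithmic method (Bentley & Saxe, 1980), and the peeling decoder of invertible Bloom lookup tables (Goodrich & Mitzenmacher, 2011).

## 5 Concluding Remarks

With the cache as working memory, two blocks of width $\tilde O(\sqrt N)$ perform exact BFS on arbitrary directed graphs within $N-1$ thoughts, for large $N$. By Observation 1, no thought of this model can hold an arbitrary visited set, so the storage is necessarily distributed.

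We do not prove that $\sqrt N$ is optimal for Transformers. It is the limit of our method. If half the nodes are reachable, certifying the frontiers requires inspecting $\Omega(N^2)$ pairs that lead out of the reachable set, and this takes $\Omega(N^2/k^2)$ queries to $k\times k$ submatrices.

The logarithmic factors in our bounds are large, and we make no claim that training finds this construction. On graphs of small diameter, the wider model of Zhu et al. (2025) uses fewer thoughts.

## A Realizing the Controller with Two Blocks

This appendix proves Lemma 3.

### A.1 Clocked state and encoding

The *state* consists of the register, a latch for the reply, one bit for each gate of $g$, and a one-hot clock with positions $0,\dots,\Delta+1$. One *tick* makes four simultaneous updates:

1. The clock advances cyclically.
2. Each gate is recomputed from the present values of its inputs.
3. If the clock is at $0$, the latch receives the reply.
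4. If the clock is at $\Delta+1$, the register receives the output gates of $g$.

The initial state has register $x_0$, clock $0$, and all other bits zero. When the clock reaches $1+j$, the latch and all gates of depth at most $j$ are correct. Hence $\Delta+2$ ticks perform one cycle. We make $z_i$ hold the state after $i$ ticks.

Choose $m=O(S)$ large enough for the bit vectors below, and pad them with zeros. A vector $y\in\{0,1\}^m$ is encoded as $(2y-\mathbf 1)/\sqrt m$. The residual stream has these $m$ coordinates, three scratch blocks of $m$ coordinates, and two positional coordinates, so $d=4m+2$.

The bit vector of every input has flags for its type: node, thought, or a particular special token. For a node $v$, it also contains the binary name of $v$ and all the bits $\alpha(v),\beta(v)$ used in edge records. For a thought, it also contains the state.

### A.2 ReLU primitives

Let $\sigma$ be the ReLU and put $H(x)=2\sigma(x-\frac14)-2\sigma(x-\frac34)$. This ramp is zero for $x\le\frac14$ and one for $x\ge\frac34$.

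Suppose affine functions of the FFN input approximate $j=O(1)$ bits, each within $1/(8j)$. A conjunction of $j$ literals in these bits is exactly $H(\text{sum of the approximate literals}-j+1)$, and the argument is at least $7/8$ or at most $1/8$. Summing over satisfying assignments computes any Boolean function of the bits with $O(1)$ hidden units.

A further $2d$ units cancel the residual, because $\sigma(x)-\sigma(-x)=x$. Thus an FFN that computes a bit vector $y$ can leave exactly $2y-\mathbf 1$ in the first $m$ coordinates and zero elsewhere. Normalization then gives the encoding of $y$.

### A.3 Block 1: Records and state

Set $\omega=1/(P+3)$. For $\ell=1,2,3$, head $\ell$ rotates the positional part of the key by $\ell\omega$, so that position $i$ gives position $j$ the score $\gamma_1\cos((i-j-\ell)\omega)$. All these angles lie in $[-1,1]$. Among $j\le i$, the unique maximizer is $\max\{1,i-\ell\}$, with a gap of at least $\gamma_1(1-\cos\omega)\ge\gamma_1\omega^2/3$.

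The head copies the first $m$ coordinates into scratch block $\ell$. Each copied bit has error at most $Pe^{-\gamma_1\omega^2/3}$. A choice $\gamma_1=O(P^2\log P)$ makes this smaller than the constant required in Appendix A.2.

The FFN writes a constant bit equal to one and the following two groups of bits.

- **State.** At a thought, it keeps the state. At the root, which is recognized by the preceding $\langle R\rangle$, it writes the initial state, using the current token and the copies at offsets $3$ and $2$ for $r,c_1,c_2$. At $\langle A\rangle$, it copies the state at offset $1$. Elsewhere it writes zeros.
- **Record.** At $\langle e\rangle$, it writes the binary digits of $\kappa(u,v)$ and $\nu(u,v)$, using the copies at offsets $2$ and $1$. At a thought with clock $0$, it writes the key and value fields of the register. Elsewhere it writes the null record.

Each output bit depends on $O(1)$ available bits, so Appendix A.2 applies. The null record at the root agrees with the zero key and value of $x_0$.

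### A.4 Block 2: Lookup and tick

Because of the constant bit, each bit written by Block 1 is a linear function of its output. So are the query, key and value, which are linear in their binary digits. Block 2 has one head, with these values and with scores $\gamma_2\langle q,\kappa\rangle$.

Let $K=N^{O(1)}$ bound the magnitude of the value coordinates, and set $\gamma_2=\ln(16KP^2)$. The inner products are integers, so the nonmaximizing positions have total attention weight at most $Pe^{-\gamma_2}$. Each output coordinate $o$ is therefore within $2KPe^{-\gamma_2}=1/(8P)$ of the mean value over the maximizers.

The sum over the maximizers is an integer, and there are at most $P$ of them. Thus $Po\ge7/8$ if the sum is positive, and $Po\le1/8$ otherwise. Repeated null records do not change the sum. So $H(Po)$ is the reply bit whenever the clock of the root or a thought is at $0$.

Let $e$ be the bit of clock position $0$. The FFN sets each latch bit to

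$$H\big(Po-(PK+1)(1-e)\big)+\big(\text{old latch bit}\wedge\neg e\big).$$

Every other state bit after the tick depends on at most three present state bits. The FFN computes these, sets the type flag to "thought", and clears the token bits. Induction on $i$ shows that $z_i$ holds the state after $i$ ticks.

### A.5 Readout and precision

At $\langle A\rangle$, the two blocks apply a tick to the state of $z_n$. Only the latch depends on the lookup during a tick, so the resulting register is the one claimed.

Let the answer field have $w\ge2$ bits. The readout row of node $v$ is $\frac{\sqrt m}2(2\,\mathrm{bin}(v)-\mathbf 1)$ on this field and zero elsewhere. Its logit is $w/2$ minus the Hamming distance between $\mathrm{bin}(v)$ and the field. Special tokens have zero rows. This gives a unit margin.

All weights are $N^{O(1)}$, and every ramp argument is at distance at least $1/8$ from $[\frac14,\frac34]$. The operations in a block are $N^{O(1)}$-Lipschitz near their ideal inputs, with softmax evaluated after subtracting the largest score. Hence, for some constant $C'$, perturbing all block inputs by at most $N^{-C'}$ leaves every ramp value unchanged. Since the residual is cancelled, it also leaves the exact block output unchanged.

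Rounding weights and operations to sufficiently many bits, still $O(\log N)$, changes that output by at most $N^{-C'}$. The same error bound therefore holds inductively at every block and position. For large enough $C'$, it preserves all signs and the selected answer. ∎

## B Memory and Graph Queries

This appendix proves Lemma 4. Fix a prime $p=N^{O(1)}$ larger than $64k$, all addresses and the number of cycles, and let $w=\lceil\log_2p\rceil$.

We use three standard facts. For $a\le N$, each of the following has Boolean circuits of size $\tilde O(a)$ and depth $\tilde O(1)$:

- sorting $a$ words (Batcher, 1968);
- computing their prefix sums, also within segments (Ladner & Fischer, 1980);
- evaluating a polynomial of degree below $a$ over $\mathbb F_p$ at $a$ points, by a remainder tree with Newton division and fast multiplication (Borodin & Moenck, 1974; Bini & Pan, 1994).

Sorting and prefix sums also join items by key, remove duplicates, compact an array, and route items to prescribed distinct slots. For routing, one sorts the items together with a placeholder for each slot. Items of $b$ words multiply the size by $b$.

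### B.1 Hashing and exact selection

A function *isolates* $x\in X$ if no other element of $X$ has the same image.

**Lemma 6.** *There is $J=O(\log N)$ such that, for each power of two $a\le k$, there are functions $f^a_1,\dots,f^a_J:\mathbb F_p\to\{0,\dots,64a-1\}$ with the following properties. Each is a polynomial of degree below $a$ over $\mathbb F_p$, followed by reduction modulo $64a$. For every nonempty $X\subseteq\mathbb F_p$ with $|X|\le a$, one of them isolates at least half of $X$.*

*Proof.* Choose the polynomials independently and uniformly. Fix $X$ of size $n\le a$ and one polynomial. Its values on $X$ are independent and uniform. Reveal them in turn, and let $Z$ count the elements whose image repeats an earlier image. Each repeat has conditional probability at most $a(1/(64a)+1/p)\le1/32$, so $\mathbb E[16^Z]\le(47/32)^n$.

At most $2Z$ elements are not isolated. Failure therefore requires $Z>n/4$, which has probability at most $(47/64)^n\le(3/4)^n$. With $J=\lceil\log_{4/3}(4p)\rceil$, all $J$ functions fail on $X$ with probability at most $(4p)^{-n}$. A union bound over $X$ gives total failure probability at most $\sum_{n\ge1}4^{-n}<1$. ∎

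We hardwire one such family. By repeatedly removing isolated elements, the controller can *split* any set of size at most $a$ into $O(\log N)$ pieces $(X,j)$ such that $f^a_j$ is injective on $X$.

Let $\mathrm{code}(x)\in\{0,1\}^{2w}$ consist of the bits of $x$ and their complements. Consider vectors with one slot of $2w$ coordinates for each pair (function index, hash value).

- The key $\chi^a(x)$ has $\mathrm{code}(x)$ in slot $(j,f_j^a(x))$ for every $j$.
- The query $\psi^a(X,j)$ of a piece has $\mathrm{code}(x)$ in slot $(j,f^a_j(x))$ for every $x\in X$.

All other slots are zero. At most one slot is nonzero in both vectors, and two codes have inner product $w$ only if they are equal. Hence

$$\langle\psi^a(X,j),\chi^a(x)\rangle\le w,\quad\text{with equality exactly when }x\in X. \tag{1}$$

Both vectors have dimension $\tilde O(a)$ and are computable by circuits of size $\tilde O(a)$ and depth $\tilde O(1)$.

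### B.2 Tapes, tables and files

Each tape below has its own key and value coordinates, disjoint from those of the other tapes and of Appendix B.3. Coordinates that an operation does not mention are zero.

**Tapes.** An *$(a,b)$-tape* is an append-only sequence of pages of $b$ words. It supports appending one page, or reading any $a$ existing pages, in $\tilde O(1)$ cycles.

To append page number $x$, present for one cycle the key $\chi^a(x)$ and a value containing the bits of the page in slot $(j,f^a_j(x))$ for every $j$. To read, split the requested page numbers into pieces and query $\psi^a(X,j)$ for each piece. By (1), the maximizers are exactly the records of the pages in $X$. By injectivity, slot $(j,f^a_j(x))$ of the reply is page $x$. The circuits have size $\tilde O(ab)$.

**Tables.** For $b\le a$, store an array on an $(a,b)$-tape as a binary trie of depth $w$. The register holds the root pointer, and a null pointer represents an all-zero subtree.

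To read $a$ addresses, descend their paths together, using $O(1)$ tape reads per level. To write $b$ distinct addresses, read their paths, append updated copies of the path nodes from the bottom up, and replace the root pointer. Each level has at most $b$ new nodes. Both operations take $\tilde O(1)$ cycles.

The choice $(a,b)=(k,\rho)$ proves part (a). The choice $(\rho^3,\rho^3)$ proves part (b), with the processor registers kept in the controller and duplicate reads merged by sorting.

**Files.** Write files one at a time to consecutive pages of a $(\rho,k)$-tape. A scan handles $k$ items at a time and buffers its output into full pages. To merge two sorted runs, read the next $k$ items of each, output the $k$ smallest, and advance the two pointers accordingly. Merge sort then has the stated cost.

To gather, take the segment descriptors $\rho$ at a time. The segments with at most $k$ items lie on $O(\rho)$ pages. Read them together, attach their labels, compact them in the register, and append the result. Copy each longer segment page by page. This costs $\tilde O(1)$ per group of descriptors and $\tilde O(1)$ per $k$ items.

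Transfers to or from the PRAM move $\rho^3\le k$ items at a time. This proves part (c).

### B.3 Counting and listing edges

**Edge records.** Give edge $(u,v)$ the key $(\chi^k(u),\chi^k(v))$. Its value has one table for every factorization $k=ab$ and every $j,j'\le J$. This table has $64a$ rows and $64b$ columns. Cell $(f^a_j(u),f^b_{j'}(v))$ contains $(1,\mathrm{bin}(v))$, and the other cells are zero. There are $\tilde O(k)$ coordinates, each of the form $\alpha(u)\beta(v)$.

**Exact sums.** For $|A|,|B|\le k$, we first compute the *tally*

$$\sum_{(u,v)\in\mathcal E\cap(A\times B)}\nu(u,v).$$

Split $A$ and $B$ into pieces, and treat the $O(\log^2N)$ pairs of pieces separately. For pieces $(A',j)$ and $(B',j')$, use the query $(\psi^k(A',j),\psi^k(B',j'))$. By (1), the edges in $A'\times B'$ score $2w$ and all other edges score less.

At the same cycle $t$, present the key $(t,1)$ in two private coordinates, with value $-\tau$ for an integer vector $\tau$. Put $(1,2w-t)$ in those coordinates of the query. The current record then scores $2w$. An earlier record of this kind scores $2w+t'-t<2w$, and tape records score zero.

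The reply therefore tells, in every coordinate, whether the sum over $A'\times B'$ exceeds $\tau$. These sums lie between $0$ and $N^2$, so simultaneous binary search finds them in $O(\log N)$ cycles. Adding over the pairs of pieces gives the tally in $\tilde O(1)$ cycles.

**Counting.** Split $A$ into pieces $(A',j)$ using the functions $f^k_j$, and take the tally of each $A'\times B$. In a table with $(a,b)=(k,1)$ and first index $j$, row $f^k_j(u)$ contains only edges from $u$. Adding its counts gives $|\mathcal N(u)\cap B|$. The tables with $(a,b)=(1,k)$ give the counts at targets in the same way.

**Listing.** First count the edges at each source, and discard sources with none. For each power of two $b\le k$, divide the sources whose count lies in $(b/2,b]$ into groups of $a=k/b$, with at most one smaller group. There are at most $1+\log_2k+2|\mathcal E\cap(A\times B)|/k$ groups in all.

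Split a group into pieces $(A',j)$ using the functions $f^a_j$, and take the tally of $A'\times B$. In the $J$ tables with parameters $(a,b,j,j')$, row $f^a_j(u)$ describes only the at most $b$ targets of $u$. A cell with count one names a target.

Collect these edges, remove duplicates, subtract their contributions from the $J$ tables, and repeat. By Lemma 6, each pass recovers at least half of the remaining targets of every source. A group has at most $k$ edges, so each pass has a circuit of size $\tilde O(k)$. Thus a group takes $\tilde O(1)$ cycles.

For larger $A$ and $B$, cut both into chunks of $k$ nodes and process all pairs of chunks. This proves part (d).

Finally, a program counter selects among the circuits for these operations. The three tapes and the graph queries have total size $\tilde O(k\rho+\rho^6)$, and all circuits have depth $\tilde O(1)$. ∎

## C The Search Algorithm

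This appendix proves Lemma 5. Put

$$s=\min\{k,\lceil\sqrt N\rceil\},\qquad \Lambda=\frac N\rho+\frac{Ns}{k}+\frac{N^2}{sk}.$$

Then $\rho\le s\le k$ and $\Lambda=O(N/\rho+N^{3/2}/k+N^2/k^2)$. Also $N^2/k^2\le\Lambda$.

Let $U$ be the set of unvisited nodes, initially $V$, and write $\deg(u)=|\mathcal N(u)\cap U|$. The search makes $Q$ *deletions*, each of which removes a set $W\subseteq U$ given as a file. Visited flags are kept in both the node table and the PRAM, at total cost $\tilde O(Q+N/\rho)$.

### C.1 Monitoring the remaining degrees

**Lemma 7.** *In $\tilde O(Q+\Lambda)$ cycles in total, the controller can maintain growing sets of loaded and active nodes such that, initially and after every deletion:*

*(a) Every unloaded node has $\deg(u)>s$. Every loaded node has a stored segment of at most $2s$ outgoing edges, which includes all its edges into $U$.*

*(b) Every inactive node has $\deg(u)>\rho$. When a node becomes active, it is loaded, it has $\deg(u)\le2\rho$, and its edges into $U$ are reported.*

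*Proof.* **Checkpoints.** Let $U^*$ be the value of $U$ at the latest checkpoint. Keep the set $Y=U^*\setminus U$ in a file. Keep the numbers $\delta(u)=|\mathcal N(u)\cap U^*|$ in another file, ordered by $u$. Hold a checkpoint at the start and after every deletion that makes $|Y|\ge s$. There are at most $1+N/s$ checkpoints, and each does the following.

1. Subtract the source counts of $\mathrm{Count}(V,Y)$ from $\delta$, and reset $U^*=U$ and $Y=\varnothing$. At the start, obtain $\delta$ from $\mathrm{Count}(V,V)$ instead.
2. Load the set $A$ of unloaded nodes with $\delta(u)\le2s$. To do so, call $\mathrm{List}(A,U)$, sort the result by source, and record each node's segment in the node table.
3. Activate every inactive node with $\delta(u)\le2\rho$.
4. For $\delta(u)>0$, let $\theta(u)$ be the largest power of two not exceeding $\delta(u)$. Write $\theta(u)$ to the node table only if it has changed.

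Between checkpoints $|Y|<s$, so an unloaded node has $\deg(u)>2s-s$. This proves (a).

The sets $Y$ at different checkpoints are disjoint, as are the sets $A$. At most $2Ns$ edges are loaded. Including the scans of $V$, the checkpoints therefore cost

$$\tilde O\Big(\frac Nk\Big(\frac Ns+\frac Nk\Big)+\frac{Ns}k\Big)=\tilde O(\Lambda),$$

apart from table writes and activations. Each $\theta(u)$ changes $O(\log N)$ times, so the writes cost $\tilde O(Q+N/\rho)$. To activate a node, gather its segment and discard the visited targets. Doing this in batches, once per node, costs $\tilde O(Q+N/\rho+Ns/k)$.

**Index by target.** Also keep the loaded edges in $O(\log N)$ files sorted by target. Each checkpoint creates one file, and two files that cover equally many checkpoints are merged, as in a binary counter. An edge takes part in $O(\log N)$ merges, so this costs $\tilde O(N/s+Ns/k)$.

To find the loaded edges entering $W$, run a binary search for every $v\in W$ in each file, advancing all searches together. Then gather the resulting segments. This uses $O(\log^2N)$ segment fetches per deleted node. Each loaded edge is returned at most once, because its target is deleted at most once. The total cost is $\tilde O(Q+N/\rho+Ns/k)$.

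**Other deletions.** Suppose a deletion $W$ causes no checkpoint. Use the index to find the set $X$ of inactive loaded nodes with an edge into $W$. Compute $\eta(u)=|\mathcal N(u)\cap Y|$ for $u\in X$ by $\mathrm{Count}(X,Y)$. Since $|Y|<k$ and the sets $X$ have total size at most $2Ns$, these calls cost $\tilde O(Q+Ns/k)$. Read $\theta(u)$ from the node table, and distinguish two cases.

- If $\eta(u)<\theta(u)/2$, do nothing. Step 3 left $\delta(u)>2\rho$, so $\deg(u)=\delta(u)-\eta(u)>\delta(u)/2>\rho$.
- Otherwise, obtain $\delta(u)$ and activate $u$ if $\delta(u)-\eta(u)\le2\rho$. The first time this case occurs for $u$ after a checkpoint, fetch $\delta(u)$ from its file and copy it to the node table, tagged with the checkpoint number. On later occasions, read that copy.

Inactive loaded nodes outside $X$ have unchanged degree, and unloaded nodes have degree above $s\ge\rho$. This proves (b).

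If $\delta(u)$ is copied, then the next checkpoint lowers it by at least $\theta(u)/2>\delta(u)/4$. Each node is therefore copied $O(\log N)$ times. These fetches and writes cost $\tilde O(Q+N/\rho)$ in total. ∎

### C.2 Nearby lists

For $0\le j\le\lceil\log_2N\rceil$, let $\Gamma_j(u)=\{v:\mathrm{dist}(u,v)\le2^j\}$. A *$j$-list* $L_j(u)$ is a set of entries $(v,\lambda)$, at most one for each $v$, with two properties:

- **(L1)** Every entry satisfies $\mathrm{dist}(u,v)\le\lambda\le2^j$.
- **(L2)** If a walk from $u$ to $v$ has length $\ell\in[1,2^j]$ and all its nodes after the first lie in $U$, then the list has an entry $(v,\lambda)$ with $\lambda\le\ell$.

Both properties persist as $U$ shrinks. An entry is *live* if $v\in U$. A list is *short* if it has been built and has at most $\rho$ live entries.

**Lemma 8.** *In $\tilde O(Q+N/\rho)$ further cycles, the controller can maintain lists of $O(\rho^2)$ entries each, such that exactly the active nodes have a $0$-list and, after every deletion,*

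$$|\Gamma_j(u)\cap U|\le\rho\quad\Longrightarrow\quad L_j(u)\text{ is short}. \tag{2}$$

*Proof.* **Construction.** When $u$ becomes active, let $L_0(u)=\{(v,1):v\in\mathcal N(u)\cap U\}$.

Build $L_{j+1}(u)$ once $L_j(u)$ is short and $L_j(v)$ is short for each of its live entries $(v,\lambda)$. Include these live entries. Also include $(v',\lambda+\lambda')$ for each live $(v,\lambda)\in L_j(u)$ and each live $(v',\lambda')\in L_j(v)$. Keep the smallest number for each node. The new list has at most $\rho+\rho^2$ entries.

Property (L1) follows from the triangle inequality. For (L2), a walk of length at most $2^j$ is covered by $L_j(u)$. Cut a longer walk after $2^j$ edges and apply (L2) to both parts. The entries used are live, since both parts end in $U$.

**Proof of (2).** By (L1), the live entries of $L_j(u)$ lie in $\Gamma_j(u)\cap U$. It therefore suffices to show that the list has been built.

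For $j=0$, we have $\deg(u)\le\rho$, so $u$ is active by Lemma 7. Now suppose $|\Gamma_{j+1}(u)\cap U|\le\rho$. By induction, $L_j(u)$ is short. Each of its entries $(v,\lambda)$ has $\Gamma_j(v)\subseteq\Gamma_{j+1}(u)$, so $L_j(v)$ is short too. Hence $L_{j+1}(u)$ has been built.

**Cost.** Keep the lists in the PRAM. Call a live entry $(v,\lambda)$ of a $j$-list *blocking* if $L_j(v)$ is not marked short. Each list has counters for its live and blocking entries. Each pair $(j,v)$ has an array of the $j$-lists that contain $v$. After the initial checkpoint and after each deletion, process the levels $j$ in increasing order:

1. Use the arrays of the deleted nodes to decrease the counters of existing $j$-lists.
2. Install the new $j$-lists, setting their counters and extending the arrays.
3. Mark the lists that have become short, and save compact copies of their live entries. For each such list $L_j(v)$ with $v\in U$, decrease the blocking counters of the lists containing $v$.
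4. For each short $j$-list with no blocking entry, build the next list from the compact copies, unless it already exists or $j$ is the top level.

Only new lists and lists with a changed counter are examined. Each entry is handled $O(1)$ times, and each list is built once from $O(\rho^2)$ items. The total work is thus $\tilde O(N\rho^2)$. Sorting and prefix sums combine simultaneous counter updates and appends, so a stage with $n$ items takes $\tilde O(1+n/\rho^3)$ PRAM steps. Summing over stages gives $\tilde O(Q+N/\rho)$, including the transfers from files. ∎

### C.3 Advancing the frontier

Begin by outputting $(r,0)$ and deleting $\{r\}$. At the start of each round, we have a level $c$, a file containing $F_c$, and $U=V\setminus R_c$. Stop if $F_c$ is empty, since all later frontiers are then empty. Otherwise, apply the first available rule.

1. **Jump.** If every node of $F_c$ is active, take the largest $j$ such that all of them have a $j$-list. Let $W$ be the set of nodes with a live entry in these lists. Assign to $v\in W$ the distance $c+\min\lambda$, where the minimum is over its entries. Increase $c$ by $2^j$.
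2. **Stored step.** If every node of $F_c$ is loaded, gather their segments. Let $W$ be the set of unvisited targets, assign them distance $c+1$, and increase $c$ by one.
3. **Counted step.** Call $\mathrm{Count}(F_c,U)$. Let $W$ be the set of targets with positive count, assign them distance $c+1$, and increase $c$ by one.

Output the nodes of $W$ with their distances, sorted by distance. Those at the new level form the new frontier. Delete $W$, and update the structures of Lemmas 7 and 8.

**Correctness.** Stored and counted steps find exactly the unvisited out-neighbors of $F_c$, which form $F_{c+1}$.

Consider a jump from level $c$. By (L1), every entry $(v,\lambda)$ used satisfies $\mathrm{dist}(r,v)\le c+\lambda\le c+2^j$. Conversely, let $v\in F_{c+\ell}$ with $1\le\ell\le2^j$. A shortest path to $v$ passes through some $u\in F_c$ and afterwards stays in $U$. By (L2), $L_j(u)$ has an entry for $v$ with $\lambda\le\ell$. Hence $W=R_{c+2^j}\setminus R_c$, and all assigned distances are exact.

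At termination, the visited flag of $c_1$ determines $c_\star$.

**Number of rounds.** Consider a round that starts at level $c_0$. Let $c^*$ be the largest integer in $[c_0,N]$ with $|R_{c^*}\setminus R_{c_0}|\le\rho$.

At any round with $c_0\le c<c^*$, choose $j$ with $2^j\le c^*-c<2^{j+1}$. Every $u\in F_c$ satisfies $\Gamma_j(u)\cap U\subseteq R_{c^*}\setminus R_{c_0}$. By (2), all these nodes have a $j$-list, and hence are active. The round is therefore a jump that covers more than half of the gap $c^*-c$.

Within $O(\log N)$ rounds, the search either stops or passes level $c^*$. If $c^*=N$, it stops, because $F_c$ is empty for $c\ge N$. Otherwise, passing $c^*$ visits more than $\rho$ new nodes. It follows that $Q=O((N/\rho)\log N)$.

**Cost of the rounds.** Each node belongs to the starting frontier of at most one round.

- Jumps read $O(\rho^2)$ entries per frontier node and run on the PRAM. They cost $\tilde O(Q+N/\rho)$ in total.
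- Stored steps gather one segment of at most $2s$ edges per frontier node. They cost $\tilde O(Q+N/\rho+Ns/k)$.
- A counted step occurs only when the frontier contains an unloaded node. By Lemma 7(a), it visits more than $s$ nodes, so there are at most $N/s$ such steps. Including the scan that lists $U$, each costs $\tilde O((1+|F_c|/k)N/k)$. Their total is $\tilde O(N^2/(sk)+N^2/k^2)$.

Reading frontier flags, transferring frontiers and producing the output cost $\tilde O(Q+N/\rho)$. Adding Lemmas 7 and 8 gives $\tilde O(\Lambda)$ cycles. The only calls to $\mathrm{List}$ load at most $2Ns=O(N^{3/2})$ edges. This proves Lemma 5. ∎
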